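# Sharp Limits of Channel Reordering in Scaled Relative Graph Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Scaled Relative Graph* (SRG) of a multivariable operator depends on which input channel is aligned with which output channel. We determine how much stability margin can be gained by choosing this alignment, together with zero padding, constant entrywise shifts and constant diagonal scalings. We consider a stable linear system in feedback with a static nonlinearity that has scalar entries with tight slope bounds and is diagonal, or consists of tall blocks only, or of wide blocks only. If the linear system is strictly proper or wide, then SRG separation certifies at most $6/5$ times the margin of the optimally scaled circle criterion. This constant is best possible, and is approached by three scalar nonlinearities whose channels are deliberately misaligned. For $d$ scalar nonlinearities and arbitrary feedthrough, the largest possible factor is instead of order $d$.

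## 1 Introduction

The SRG [2] represents an operator by a subset of the complex plane, and separation of two SRGs guarantees incremental stability of a feedback loop [3,4]. Krebbekx, Tóth and Das [1] extended this method to non-square *Multiple-Input Multiple-Output* (MIMO) operators by padding signals with zeros. They observe that the padding can be ordered freely, and leave open what shifting, scaling and permuting the channels can achieve.

For a diagonal nonlinearity, permuting looks unpromising, because it compares each output with an input on which that output does not depend. Moreover, the diagonally scaled circle criterion is known to be exact for arbitrary time-varying operators with the same channel gains [6,7].

Let $k_{\rm c}$ be the margin of that criterion. Let $k_{\rm srg}$ be the margin of the test in [1], optimized over all constant entrywise shifts, diagonal scalings, paddings and permutations. For the static nonlinearities specified in Assumption 1, we prove the following.

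1. If the *Linear Time-Invariant* (LTI) block is strictly proper or wide, then $k_{\rm srg}\le\frac65k_{\rm c}$. For such a block and a diagonal nonlinearity, shifts and scalings alone give exactly $k_{\rm c}$ (Theorem 2).
2. Third-order, strictly proper plants with three scalar nonlinearities have ratios $k_{\rm srg}/k_{\rm c}$ arbitrarily close to $6/5$ (Proposition 1).
3. For $d$ scalar nonlinearities and any stable LTI block, $k_{\rm srg}\le60d\,k_{\rm c}$. For odd $d\ge3$, the ratio can exceed $d/\pi$ (Theorem 3 and Proposition 2).

It is known that full-block multipliers can outperform diagonal ones [8], and structure in MIMO scaled graphs has been exploited through integral quadratic constraints [5]. Our contribution is that reordering alone produces an improvement, and that its size can be determined.

The closest quantitative result is the matrix cube theorem of Ben-Tal and Nemirovski [9]; see [10] for its operator interpretation. It gives our Lemma 2 for every graph with $2/\pi$ in place of $5/6$, which would lead to the factor $\pi/2$. The key observation here is that a reordering creates graphs with at most one cycle per component. On these graphs we find the sharp constant, through a planar inequality that is tight for three equally spaced lines.

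Section 2 describes the setting. Section 3 compares the SRGs of static and dynamic nonlinearities, and Section 4 derives the limits on the margin. Section 5 contains the extremal examples and Section 6 concludes. The planar inequality is proved in the Appendix.

## 2 Preliminaries

### 2.1 Notation and Conventions

We write $L_2^n$ for the square-integrable signals $[0,\infty)\to\mathbb R^n$, with norm $\|\cdot\|$, and $|\cdot|$ for the Euclidean norm. The incremental gain of $H$ is $\Gamma(H)$, and $RH_\infty$ denotes the stable proper real rational transfer matrices. A set in $\mathbb C$ has the *chord property* if it contains the segment $[\zeta,\bar\zeta]$ whenever it contains $\zeta$.

We repeatedly use the following *delay argument*. If one of two $L_2$ signals is delayed by $T$, their inner product tends to zero as $T\to\infty$. Hence quadratic functionals of input/output pairs of an LTI system can be added, with arbitrarily small error, by superposing delayed pairs.

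### 2.2 The SRG with Reordered Channels

Pad $z\in L_2^{n_z}$ and $w\in L_2^{n_w}$ with zeros and reorder their entries. This gives $J_zz$ and $J_ww$ in a common space, where each $J$ has distinct standard basis vectors as columns. We call $X=J_w^\top J_z$ the *pairing*. It is a zero-one matrix with at most one nonzero entry in each row and column.

An *increment* of $H:L_2^{n_z}\to L_2^{n_w}$ is a pair $(z,w)=(z^1-z^2,Hz^1-Hz^2)$ with $z\neq0$. The set $\operatorname{SRG}_X(H)$ consists of the $\zeta\in\mathbb C$ such that, for some increment,

$$
\operatorname{Re}\zeta=\frac{\langle w,Xz\rangle}{\|z\|^2},\qquad|\zeta|=\frac{\|w\|}{\|z\|}.
$$

For an operator from $w$ to $z$, and for $\operatorname{SRG}_X(H)^{-1}$, the two norms are interchanged. When $X$ is a truncated identity, this is [1, Def. 1].

### 2.3 Nonlinear Feedback Systems

We study the loop $z=Gw$, $w=k\Phi(z)$, where $k>0$ and $G\in RH_\infty^{n_z\times n_w}$. This is the feedback part of the linear fractional representation in [1]. For a set $E$ of output/input index pairs, the nonlinearity is

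$$
\Phi(z)_i=\sum_{j:(i,j)\in E}\phi_{ij}(z_j).\tag{1}
$$

A *sign matrix* has entries $\pm1$ on $E$ and zero elsewhere.

**Assumption 1.**

- **a.** No two pairs in $E$ share an output, or no two pairs share an input.
- **b.** Each $\phi_{ij}:\mathbb R\to\mathbb R$ is 1-Lipschitz with $\phi_{ij}(0)=0$, and every sign matrix is a limit of Jacobians of $\Phi$.

Part a covers diagonal nonlinearities, direct sums of tall single-input blocks, and direct sums of wide single-output blocks of the form (1).

In the diagonal and wide cases, part b says that the smallest incremental sector of each entry has been normalized to $[-1,1]$. In the tall case, slopes that share an input must also approach every combination of their extreme values. An SRG bound based only on the sectors is valid for such a $\Phi$, so our upper bounds apply to it as well.

A *transformation* consists of a pairing $X$, real invertible diagonal matrices $D_z,D_w$, and a real matrix $K$ supported on $E$. It introduces

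$$
\tilde z=D_zz,\qquad\tilde w=D_ww+K\tilde z .
$$

An operator $H:z\mapsto w$ becomes $\tilde H=D_wHD_z^{-1}+K$. We write $\tilde\Phi_k$ for the transformed $k\Phi$, and $\tilde G:\tilde w\mapsto\tilde z$ for the transformed LTI block.

**Definition 1.** A transformation *certifies* $k$ if $\tilde G\in RH_\infty$ and

$$
\inf_{\tau\in[0,1]}\operatorname{dist}\big(\operatorname{SRG}_X(\tilde\Phi_k)^{-1},\ \tau\operatorname{SRG}_X(\tilde G)\big)>0.\tag{2}
$$

The supremum of all $k$ certified by some transformation is $k_{\rm srg}$.

By [1, Thm. 1], condition (2) implies well-posedness and incremental stability if one of the two SRGs has the chord property. An SRG may be replaced by an enclosing set for this purpose. Omitting the chord condition only strengthens our upper bounds, and our examples satisfy it.

Define $(Mz)_{ij}=z_j$ for $(i,j)\in E$ and $(Lv)_i=\sum_jv_{ij}$. The margin of the scaled circle criterion is

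$$
k_{\rm c}=\sup_{D\succ0\text{ diagonal}}\|DMGLD^{-1}\|_\infty^{-1}.
$$

For diagonal $\Phi$, we have $M=L=I$.

**Problem statement:** Determine how large $k_{\rm srg}/k_{\rm c}$ can be.

## 3 Reordered SRGs of Static Nonlinearities

### 3.1 An Inequality for Graphs with One Cycle

Let $u(\theta)=(\cos\theta,\sin\theta)^\top$.

**Lemma 1.** *Let $0=\theta_0\le\dots\le\theta_N=\pi$, $u_n=u(\theta_n)$ and $\lambda_n\ge0$. If a symmetric $2\times2$ matrix $B$ satisfies*

$$
\sum_{n=1}^N\lambda_n|\langle g,u_{n-1}\rangle\langle g,u_n\rangle|\le g^\top Bg\quad\text{for all }g\in\mathbb R^2,
$$

*then $\frac56\sum_n\lambda_n\le\operatorname{tr}B$.*

The proof is given in the Appendix.

**Lemma 2.** *Consider a finite simple graph with at most one cycle in each component. Let $q(x)=\sum_vd_vx_v^2-\sum_{vv'}c_{vv'}x_vx_{v'}$ and $\lambda_{vv'}\ge0$, where $vv'$ ranges over the edges. If*

$$
\sum_{vv'}\lambda_{vv'}|x_vx_{v'}|\le q(x)\quad\text{for all real }x,\tag{3}
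$$

*then all signals $f_v\in L_2$ satisfy*

$$
\frac56\sum_{vv'}\lambda_{vv'}\|f_v\|\|f_{v'}\|\le\int_0^\infty q(f(t))\,dt.
$$

*For a forest, $5/6$ can be replaced by $1$.*

**Proof.** We may treat each component separately. By changing signs of variables, arrange that $c_{vv'}\ge0$ on a spanning tree. If all $c_{vv'}\geq0$, take $x_v=\|f_v\|$. Cauchy–Schwarz gives $q(x)\le\int q(f)$, so the claim holds with constant $1$.

Otherwise, the only edge with a negative coefficient is the last edge of the cycle $v_0,\dots,v_{N-1},v_0$. Write $f_{v_n}=\|f_{v_n}\|h_n$ with $\|h_n\|=1$, and put $h_N=-h_0$. By the triangle inequality for angles, $\sum_n\angle(h_{n-1},h_n)\ge\pi$. We can therefore choose $0=\theta_0\le\dots\le\theta_N=\pi$ with $\theta_n-\theta_{n-1}\le\angle(h_{n-1},h_n)$.

Assign to each vertex $v$ the planar vector $\hat f_v=\|f_v\|u(\theta_n)$, where $v_n$, $n<N$, is the cycle vertex nearest to $v$. Every edge then satisfies

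$$
c_{vv'}\langle\hat f_v,\hat f_{v'}\rangle\ge c_{vv'}\langle f_v,f_{v'}\rangle .
$$

Substitute $x_v=\langle g,\hat f_v\rangle$ in (3). The right side becomes $g^\top Bg$ with $\operatorname{tr}B\le\int q(f)$. Apply Lemma 1 with weights $\lambda_{vv'}\|f_v\|\|f_{v'}\|$, representing each edge outside the cycle by a repeated angle. ∎

### 3.2 Comparison with Dynamic Nonlinearities

Fix a transformation. For a pair of signals with $z\ne0$, put

$$
P(z,w)=\big(\langle\tilde w,X\tilde z\rangle,\ \|\tilde w\|^2\big)/\|\tilde z\|^2 .
$$

The point $(b,\sigma)$ corresponds to the SRG points $b\pm\mathrm j\sqrt{\sigma-b^2}$. Let $\mathcal P$ be the closure of the values of $P$ on increments of $k\Phi$. Call $(z,w)$ *$\rho$-bounded* if $w=Lv$ with $\|v_{ij}\|\le\rho\|z_j\|$ for all $(i,j)\in E$.

**Lemma 3.** *Under Assumption 1, let $(z,w)$ be $\frac56k$-bounded, with $z\neq0$ and $P(z,w)=(b,\sigma_0)$. Then $(b,\sigma)\in\mathcal P$ for some $\sigma\ge\sigma_0$. If $\Phi$ is diagonal and $X=I$, this holds for $k$-bounded pairs.*

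**Proof.** Let $\mathcal B$ be the convex hull of the points $(\langle Hx,Xx\rangle,|Hx|^2)$, where $|x|=1$ and

$$
H=K+kD_w\Delta D_z^{-1},\qquad\Delta\text{ a sign matrix}.
$$

This set is compact, and $\mathcal B\subseteq\mathcal P$. Indeed, consider a convex combination with weights $t_n$ and data $(H_n,x_n)$. On $[n,n+1)$, apply to $\tilde\Phi_k$ a constant input at which its Jacobian is close to $H_n$, and perturb this input by $\varepsilon\sqrt{t_n}x_n$. As $\varepsilon\to0$, the resulting increments approximate the combination.

Suppose that $\mathcal B$ misses the ray $\{b\}\times[\sigma_0,\infty)$. Then a linear functional separates the two strictly, and its second coefficient is nonnegative. Since $\mathcal B$ is compact, we can perturb this coefficient to be positive and normalize it to one. Thus there are $\alpha,\beta\in\mathbb R$ such that, for all $H$ and $x$,

$$
|Hx|^2-2\beta\langle Hx,Xx\rangle\le\alpha|x|^2,\qquad\sigma_0-2\beta b>\alpha.\tag{4}
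$$

The first inequality says $|(H-\beta X)x|^2\le x^\top Wx$, where $W=\alpha I+\beta^2X^\top X$ is diagonal. Hence $2y^\top(H-\beta X)x\le|y|^2+x^\top Wx$ for all $y$. Maximizing over $\Delta$ gives

$$
2k\sum_{(i,j)\in E}\lambda_{ij}|y_ix_j|\le|y|^2+x^\top Wx-2y^\top(K-\beta X)x=:q(x,y),
$$

where $\lambda_{ij}=|(D_w)_{ii}/(D_z)_{jj}|$.

Consider the graph whose vertices are the inputs and outputs, and whose edges are $E$ and the support of $X$. If no two pairs in $E$ share an output, assign each edge of $E$ to its output and each remaining edge to its input. In the other case of Assumption 1a, do the reverse. No vertex receives two edges, so each component has at most one cycle.

Apply Lemma 2 to the signals $\tilde z$ and $y=\tilde w-\beta X\tilde z$. Since $(K-\beta X)\tilde z=y-D_ww$, we obtain

$$
2\langle y,D_ww\rangle\le\frac56\cdot2k\sum_{(i,j)\in E}\lambda_{ij}\|y_i\|\|\tilde z_j\|
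\le\langle\tilde z,W\tilde z\rangle-\|y\|^2+2\langle y,D_ww\rangle .
$$

So $\|y\|^2\le\langle\tilde z,W\tilde z\rangle$. This means $\sigma_0-2\beta b\le\alpha$, contradicting (4).

For diagonal $\Phi$ and $X=I$, the graph is a forest, and the factor $5/6$ is not needed. ∎

**Theorem 1.** *Let Assumption 1 hold. Let $\Psi$ have the form (1), with arbitrary operators $\psi_{ij}:L_2\to L_2$ satisfying $\Gamma(\psi_{ij})\le\frac56k$ as entries. For every transformation, each closed set with the chord property that contains $\operatorname{SRG}_X(\tilde\Phi_k)$ also contains $\operatorname{SRG}_X(\tilde\Psi)$.*

**Proof.** Increments of $\Psi$ are $\frac56k$-bounded. By Lemma 3, each point of $\operatorname{SRG}_X(\tilde\Psi)$ lies on the chord of a point in the closure of $\operatorname{SRG}_X(\tilde\Phi_k)$. ∎

**Remark 1.** Theorem 1 also limits performance analysis. An incremental gain bound obtained from such a set by the interconnection rules of [1] remains valid, for the closed-loop relation, when $k\Phi$ is replaced by any such $\Psi$.

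## 4 Analysis of Reordered Feedback Systems

### 4.1 Strictly Proper and Wide Systems

The next lemma is the losslessness argument of [6,7], in the form that we need.

**Lemma 4.** *If $\rho>k_{\rm c}$, there is a $\rho$-bounded pair $(z,w)$ with $z=Gw\neq0$.*

**Proof.** Put $H=MGL$. Let $\mathcal N$ be the closure of the set of vectors $(\|v_e\|^2,\|(Hv)_e\|^2)_{e\in E}$ with $\|v\|=1$. It is compact, and it is convex by the delay argument.

Fix $\rho'\in(k_{\rm c},\rho)$. Suppose that no $(a,b)\in\mathcal N$ satisfies $a\le\rho'^2b$ componentwise. Separation then gives $d_e\ge0$ with $\sum_ed_e(\rho'^2b_e-a_e)<0$ on $\mathcal N$, and by compactness we may take all $d_e>0$. With $D=\operatorname{diag}(\sqrt{d_e})$, this yields $\rho'\|DHD^{-1}\|_\infty\le1$, contradicting $\rho'>k_{\rm c}$.

So such a point $(a,b)$ exists. Approximate it by signals $v$, and set to zero the components with $a_e=0$, which does not change the limit. The other components have $a_e<\rho^2b_e$. Eventually $v\ne0$ and $\|v_e\|\le\rho\|(Hv)_e\|$ for all $e$. Take $w=Lv$. ∎

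**Theorem 2.** *Let Assumption 1 hold and suppose $\inf_{\|w\|=1}\|Gw\|=0$, as is the case when $G$ is strictly proper or wide. Then*

$$
k_{\rm srg}\le\tfrac65k_{\rm c}.
$$

*If $\Phi$ is diagonal and only $X=I$ is allowed, the supremum of the certified $k$ is exactly $k_{\rm c}$.*

**Proof.** Let $k>\frac65k_{\rm c}$ and fix a transformation with $\tilde G\in RH_\infty$. Lemma 4 gives a $\frac56k$-bounded pair with $z=Gw$, which we normalize so that $\|\tilde z\|=1$. Write $P(z,w)=(b,\sigma_0)$. We have $\sigma_0>0$ because $\tilde z=\tilde G\tilde w$. By Lemma 3, $(b,\sigma)\in\mathcal P$ for some $\sigma\ge\sigma_0$.

The hypothesis on $G$ provides pairs $z^n=Gw^n$ with $\|\tilde z^n\|\to0$ and $\|\tilde w^n\|^2\to\sigma-\sigma_0$. Adding sufficiently delayed copies of these to $(z,w)$ gives input/output pairs of $G$ on which $P$ tends to $(b,\sigma)$.

The points with real part $b/\sigma$ and modulus $\sigma^{-1/2}$ therefore lie in the closures of both $\operatorname{SRG}_X(\tilde\Phi_k)^{-1}$ and $\operatorname{SRG}_X(\tilde G)$. Thus (2) fails at $\tau=1$.

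For diagonal $\Phi$ and $X=I$, the same argument excludes every $k>k_{\rm c}$. If $k<k_{\rm c}$, take $K=0$ and $D_z=D_w=D$ with $k\|DGD^{-1}\|_\infty<1$. Then $\Gamma(\tilde\Phi_k)\le k$, and (2) holds. ∎

### 4.2 Systems with Arbitrary Feedthrough

Without the hypothesis on $G$, the energy $\sigma-\sigma_0$ cannot always be supplied. A weaker bound remains. Its proof uses a fourth-moment argument of the kind employed in [11].

**Theorem 3.** *Let $\Phi$ be diagonal with $d$ channels and satisfy Assumption 1. Then $k_{\rm srg}\le60d\,k_{\rm c}$ for every $G\in RH_\infty^{d\times d}$.*

**Proof.** Let $k_{\rm c}<\rho<k/(60d)$ and fix a transformation with $\tilde G\in RH_\infty$. Take $(z,w)$ from Lemma 4. As in the preceding proof, (2) fails if $P(z,w)\in\mathcal P$.

Define $\mathcal B'$ like $\mathcal B$ in Lemma 3, but allow all diagonal $\Delta$ with entries in $[-1,1]$. We still have $\mathcal B'\subseteq\mathcal P$. Indeed, for a small fixed step, the difference quotient of each entry of $\Phi$ is continuous in its base point and takes values near both $-1$ and $1$. It therefore takes all values in between.

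Suppose $P(z,w)\notin\mathcal B'$. Separation gives a quadratic form $Q$ on $\mathbb R^{2d}$ with $\int Q(z(t),w(t))\,dt<0$ that is nonnegative wherever $|w_i|\le k|z_i|$ for all $i$. Let $(Z,W)$ be a centered Gaussian vector whose covariance is the Gram matrix of the components of $(z,w)$. Then $\mathbb EQ(Z,W)<0$.

The variable $Y=Q(Z,W)-\mathbb EQ(Z,W)$ has the form $\sum_na_n(g_n^2-1)$, with independent standard Gaussians $g_n$. Hence

$$
\mathbb EY^4=3(\mathbb EY^2)^2+48\sum_na_n^4\le15(\mathbb EY^2)^2.
$$

If $Y\not\equiv0$, scale it so that $\mathbb EY^2=1$. The Hölder and Cauchy–Schwarz inequalities give

$$
15^{-1/2}\le\mathbb E|Y|=2\,\mathbb E\max\{-Y,0\}\le2\,\mathbb P(Y\le0)^{1/2}.
$$

In either case, $\mathbb P(Q(Z,W)<0)\ge1/60$.

On the other hand, if $z_i\ne0$, both $kz_i+w_i$ and $kz_i-w_i$ make an angle of at most $\arcsin(\rho/k)$ with $z_i$. Two centered jointly Gaussian variables at angle $\vartheta$ have opposite signs with probability $\vartheta/\pi$. Thus

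$$
\mathbb P(|W_i|>k|Z_i|)\le\tfrac2\pi\arcsin(\rho/k)\le\rho/k .
$$

This also holds if $z_i=0$, since then $w_i=0$. It follows that $\mathbb P(Q(Z,W)<0)\le d\rho/k<1/60$, a contradiction. ∎

## 5 Examples

In both examples, $\Phi$ is any diagonal nonlinearity with slopes in $[-1,1]$. For instance, the entries $2\operatorname{sat}(x)-x$ satisfy Assumption 1. We take $D_z=D_w=I$ and the cyclic pairing $(Xz)_i=z_{i+1}$, with indices modulo $d$.

### 5.1 A Ring with Three Nonlinearities

Let $d=3$ and $\kappa\geq0$, and let $\mathbf 1$ be the vector of ones. Consider three first-order systems in a ring, with extra damping of their common mode:

$$
G_\kappa(s)=-\Big((s+1)I+\frac\kappa2\mathbf 1\mathbf 1^\top\Big)^{-1}X^\top .
$$

**Proposition 1.** *The plant $G_\kappa$ has $k_{\rm c}=1$. The cyclic pairing with $K=\kappa I$ certifies $k\in[1,6/5)$ whenever $\kappa\ge k$ and*

$$
\kappa(6-5k)>2(k-1)(k+2).\tag{5}
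$$

*Consequently, the constant in Theorem 2 cannot be reduced.*

**Proof.** We have $\|G_\kappa\|_\infty=1$. On $\mathbf 1^\perp$, the matrix $G_\kappa(0)$ equals $-X^\top$, whose eigenvalues have modulus one. No similarity can reduce the norm below one, so $k_{\rm c}=1$.

Put $\mu=1+\kappa/2$. Using $\mathbf 1\mathbf 1^\top=I+X+X^\top$ and $\tilde w=w+\kappa z$, the transformed plant is

$$
\dot z+\mu z+\frac\kappa2(X-X^\top)z=-X^\top\tilde w,\qquad z(0)=0.
$$

It is stable and satisfies $\langle\tilde w,Xz\rangle=-\mu\|z\|^2$. For all $\tau\in[0,1]$, the set $\tau\operatorname{SRG}_X(\tilde G)$ therefore lies in the disk

$$
\mathcal D=\{\zeta:\operatorname{Re}\zeta\le-\mu|\zeta|^2\},
$$

which has the chord property.

An increment of $\tilde\Phi_k$ satisfies

$$
\langle\tilde w,Xz\rangle=\int_0^\infty\sum_ia_i(t)z_i(t)z_{i+1}(t)\,dt,\qquad a_i(t)\in[\kappa-k,\kappa+k].
$$

The least eigenvalue of this quadratic form is concave in the weights $a_i$, so it is minimized at a vertex. At a vertex, the weights are $(a,a,a')$ up to order, with $a,a'\in\{\kappa-k,\kappa+k\}$. The eigenvalues are

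$$
-\frac{a'}2,\qquad\frac{a'\pm\sqrt{a'^2+8a^2}}4 .
$$

The first exceeds $-\mu$ because $k<2$. The least of the others occurs for $a=\kappa+k$ and $a'=\kappa-k$. It exceeds $-\mu$ exactly when

$$
(\kappa-k)^2+8(\kappa+k)^2<(3\kappa+4-k)^2,
$$

which simplifies to (5).

Hence, for some $\mu'<\mu$, the finite points of $\operatorname{SRG}_X(\tilde\Phi_k)^{-1}$ lie in the closed set

$$
\{\zeta:\operatorname{Re}\zeta\ge-\mu'|\zeta|^2,\ |\zeta|\ge1/(\kappa+k)\}.
$$

This set misses the compact disk $\mathcal D$, which proves (2). Finally, each $k\in[1,6/5)$ satisfies (5) for large $\kappa$. ∎

For example, $\kappa=4$ certifies $k=1.15$. By Theorem 2, no shift or scaling certifies any $k>1$ for this plant with the original pairing.

### 5.2 A Loop with Invertible Feedthrough

Cyclic bidiagonal matrices are familiar from the study of componentwise distance to singularity [12]. Here they show that the hypothesis on $G$ in Theorem 2 cannot be dropped.

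**Proposition 2.** *For odd $d\ge3$ and $G=-(I+X)^{-1}$,*

$$
\frac{k_{\rm srg}}{k_{\rm c}}\ge\frac1{2\sin(\pi/(2d))}>\frac d\pi .
$$

**Proof.** The matrix $G$ is normal, and the eigenvalues of $I+X$ have least modulus $2\sin(\pi/(2d))$. This number is therefore $k_{\rm c}$.

Take $k=1$ and $K=I$. Then $\tilde G=-X^\top$ and $\operatorname{SRG}_X(\tilde G)=\{-1\}$, which has the chord property. Increments of $\tilde\Phi_1$ have the form $\tilde w(t)=B(t)z(t)$, with $B(t)$ diagonal and entries in $[0,2]$. The distance from the corresponding inverse SRG point to $-\tau$ is

$$
\|(X+\tau B)z\|/\|Bz\|.
$$

Since $d$ is odd, $\det(X+\tau B)=1+\tau^d\prod_iB_{ii}\ge1$. By compactness, the least singular value of $X+\tau B$ has a positive lower bound that is uniform in $\tau$ and $B$. Thus $k=1$ is certified. ∎

## 6 Conclusion

Reordering channels can improve the SRG test of [1] beyond all shifts and diagonal scalings, even for a diagonal nonlinearity. Under Assumption 1, and for strictly proper or wide LTI blocks, the largest possible improvement over the scaled circle criterion is exactly 20%. For $d$ scalar nonlinearities with arbitrary feedthrough, the largest factor grows linearly in $d$. These bounds do not cover dynamic transformations, shifts outside the pattern $E$, or nonlinearities that mix tall and wide blocks.

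## Appendix: Proof of Lemma 1

Put $\beta_n=\theta_n-\theta_{n-1}$. If some $\beta_n=\pi$, all $u_n$ are parallel, and $g=u_0$ proves the claim because $B\succeq0$. Assume from now on that all $\beta_n<\pi$.

### A.1 Reduction to a Single Arc

Define $S_n=u_{n-1}u_n^\top+u_nu_{n-1}^\top$ and $Q=B-\frac12\sum_n\lambda_nS_n$. The hypothesis reads

$$
g^\top Qg\ge\tfrac12\sum_n\lambda_n\big(|g^\top S_ng|-g^\top S_ng\big).
$$

Thus $Q\succeq0$ and $Q+\lambda_nS_n\succeq0$ for each $n$. We must show

$$
\sum_n\lambda_n\big(\tfrac56-\cos\beta_n\big)\le\operatorname{tr}Q.\tag{6}
$$

Call the arc $[\theta_{n-1},\theta_n]$ *active* if $\cos\beta_n<5/6$. Only active arcs contribute positively to (6). If $Q=0$, their weights vanish because $S_n$ is indefinite. Otherwise, scale $B$ and the weights so that $\operatorname{tr}Q=2$. Let $R\succeq0$ be the adjugate of $Q$.

Fix an active arc, drop its index, and put $c=\cos\beta$, $s=\sin\beta$. In coordinates whose first axis bisects the arc,

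$$
R=\begin{pmatrix}1+\xi&\eta\\\eta&1-\xi\end{pmatrix},\qquad\xi^2+\eta^2\le1 .
$$

The inequality $\det(Q+\lambda S)\ge0$ becomes

$$
1-\xi^2-\eta^2+2\lambda(c+\xi)-\lambda^2s^2\ge0.
$$

Therefore

$$
\lambda s^2\le c+\xi+\sqrt{(1+\xi c)^2-\eta^2s^2}\le(1+c)(1+\xi)-\frac{\eta^2s^2}{2(1+\xi c)} .
$$

It follows that

$$
\tfrac12\lambda\big(\tfrac56-c\big)\le T:=p(1+\xi)-h\eta^2,\qquad
p=\frac12-\frac1{12(1-c)},\qquad h=\frac{5/6-c}{4(1+\xi c)} .
$$

It suffices to prove $\sum T\le1$ over the active arcs.

Set $\nu=1/(6\sqrt3)$ and $A=\frac13-\pi\nu$, so that $0.031<A<0.032$. Consider the nonnegative density

$$
\nu\Big(2\big(u(\theta)^\top Ru(\theta)\big)^2+\det R\Big).
$$

Its integral over $[0,\pi]$ is $3\pi\nu=1-3A$. Its integral over our arc is

$$
I=\nu\big(3\beta+4\xi s+(\xi^2-\eta^2)sc\big).
$$

We will prove that

$$
F:=A+I-T\ge\max\big\{0,\ 0.055(\pi/3-\beta)-0.0061\big\}.\tag{7}
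$$

This implies the lemma. If there are $N'$ active arcs, then

$$
\sum T\le1+(N'-3)A-\sum F .
$$

For $N'\le3$, the right side is at most one. For $N'\ge4$, use $\sum\beta\le\pi$ and $N'\le4(N'-3)$ to obtain

$$
\sum F\ge(N'-3)\big(0.055\pi/3-0.0244\big)>(N'-3)A.
$$

To prove (7), take any $\ell\le A+3\nu\beta$ and put

$$
a=\ell-p,\qquad b=4\nu s-\ell,\qquad m=\nu sc.
$$

Then

$$
F\ge a(1+\xi)+b\xi+m\xi^2+(h-m)\eta^2.\tag{8}
$$

### A.2 Arcs with $\beta\ge\pi/3$

Here (7) only requires $F\ge0$. Take $\ell=A+3\nu\beta$. We have $h\ge m$: this is clear for $c\le0$, and for $0\le c\le1/2$ we have $h\ge1/18>\nu/2\ge m$. It remains to show that

$$
q(\xi)=a(1+\xi)+b\xi+m\xi^2\ge0\quad\text{on }[-1,1].
$$

*Suppose $\beta\ge\pi/2$.* Then $q$ is concave, so we check its endpoints. First,

$$
q(-1)=A+2\nu\int_0^\beta(1-\cos t)^2\,dt>0.
$$

Second, $q(1)=A+\nu(3\beta+4s+sc)-2p$ has derivative

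$$
\frac{s(12\nu s^3-1)}{6(1-c)^2}
$$

with respect to $\beta$. It therefore first increases and then decreases on $[\pi/2,\pi]$. Its values at the two ends exceed $0.036$ and $0.021$, respectively.

*Suppose $\delta=\beta-\pi/3\in[0,\pi/6]$.* With derivatives taken in $\delta$,

$$
a(0)=a'(0)=0,\qquad a''=\frac{2+c}{12(1-c)^2}.
$$

Since $a''$ decreases, so does $a/\delta^2$. Its value at $\delta=\pi/6$ exceeds $0.24$, so $a\ge\delta^2/5$.

Next, $b(0)=0$, $b'(0)=-\nu$ and $b''=-4\nu s$. Hence

$$
0\le-b\le\nu\delta+2\nu\delta^2\le\nu\delta+a .
$$

Finally, $m$ is nonnegative and concave, with endpoint values $1/24$ and $0$. Thus $m\ge1/24-0.08\delta$, and

$$
m+\frac a2\ge\frac1{24}-0.08\delta+\frac{\delta^2}{10}>\frac1{40}.
$$

For $\xi\le0$, all three terms of $q$ are nonnegative. For $0\le\xi\le1$,

$$
q(\xi)\ge a-\nu\delta\xi+m\xi^2\ge\frac{\delta^2}{10}-\nu\delta\xi+\frac{\xi^2}{40}\ge0,
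$$

because $\nu<1/10$.

### A.3 Arcs with $\beta<\pi/3$

Put $x=\pi/3-\beta$ and $t=\tan(x/2)/\sqrt3$. Then $t\ge3\nu x$, and $c<5/6$ implies $t<1/7$. We may take $\ell=1/3-t$. Direct substitution gives

$$
c=\frac{1+6t-3t^2}{2(1+3t^2)},\qquad1-c=\frac{(1-3t)^2}{2(1+3t^2)},
$$

$$
a=\frac{t^2(5-9t)}{(1-3t)^2},\qquad b=\frac{t(1-3t)^2}{3(1+3t^2)} .
$$

Also $m\ge1/24$, because $\pi/6<\beta<\pi/3$.

We first bound the last term of (8). Put

$$
y=\frac{1+\xi c}{1+c}\in(0,1],\qquad\gamma=\sqrt{\frac{5-6c}{3c}} .
$$

From $s(1+c)\le3\sqrt3/4$ we get $m\le c/(8(1+c))$, and hence

$$
(1-\xi)(m-h)\le\tfrac18(1-y)(1-\gamma^2/y).
$$

If $\gamma\ge1$, the right side is nonpositive. If $\gamma<1$, then $9c>5$, and the right side is at most

$$
\frac{(1-\gamma)^2}8\le\frac{(1-\gamma^2)^2}{8(1+3\gamma^2)}=\frac{(9c-5)^2}{360c(1-c)}
=\frac{(54t-1-57t^2)^2}{360(1+6t-3t^2)(1-3t)^2}.
$$

In this case $0<54t-1-57t^2\le30t(1+3t)$, since $147t^2-24t+1$ has negative discriminant. Moreover, for $0<t<1/7$,

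$$
(1+6t-3t^2)(5+12t-45t^2)-5(1+3t)^2=3t(4-11t-102t^2+45t^3)>0.
$$

In both cases, therefore,

$$
(1-\xi)(m-h)\le\frac{t^2(5+12t-45t^2)}{2(1-3t)^2}=a-\frac52t^2 .
$$

This bound is nonnegative and $\eta^2\le(1+\xi)(1-\xi)$, so

$$
(m-h)\eta^2\le(1+\xi)\big(a-\tfrac52t^2\big).
$$

Inserting this in (8) and minimizing over $\xi$ gives

$$
F\ge\frac52t^2(1+\xi)+b\xi+\frac{\xi^2}{24}\ge\frac52t^2-6\Big(\frac52t^2+b\Big)^2 .
$$

For $t<1/7$,

$$
0\le\tfrac52t^2+b\le t\big(\tfrac13+\tfrac t2+3t^2\big)\le t\big(\tfrac13+t\big),\qquad6\big(\tfrac13+t\big)^2\le\tfrac23+5t.
$$

Consequently $F\ge t^2(11/6-5t)\ge0$. Finally,

$$
t^2\Big(\frac{11}6-5t\Big)=\frac{61}{320}t-\frac{39}{6400}+\Big(t-\frac3{40}\Big)^2\Big(\frac{13}{12}-5t\Big).
$$

The last term is nonnegative and $t\ge x/(2\sqrt3)$, so $F\ge0.055x-0.0061$. This proves (7), and with it Lemma 1. ∎
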